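# Anticipating Performativity from a Single Overparameterized Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed predictive model is usually deterministic, so its logs show each individual under one prediction only. Mendler-Dünner, Ding and Wang (2022) showed that an overparameterized model nevertheless identifies the causal effect of predictions on outcomes, provided that this effect is additively separable and hence the same for everyone. We show that separability is not needed, and we determine how much overparameterization is. Let the outcome mechanism belong to any analytic class with $p$ parameters, such as deep networks in which features and prediction interact freely. Almost every predictor with more than $p$ effective parameters identifies the mechanism, and least squares on $n$ logged examples recovers the response of every individual to every prediction at rate $n^{-1/2}$. For networks built from exponentials and algebraic operations we remove the exceptional set: every such predictor that needs more than $2k$ exponentials identifies every architecture that uses $k$, at the same rate. Both thresholds are sharp. Finally, we give explicit finite-sample bounds by associating a randomized trial with any training procedure. They show that a plain least-squares predictor can be, up to a logarithmic factor, as informative as the best experiment of equal predictive accuracy.

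## 1 Introduction

A credit score sets an interest rate, and the interest rate affects whether the loan is repaid. Predictions of this kind are *performative* (Perdomo et al., 2020). Before replacing a model, its owner would like to know how outcomes will respond to the new predictions. Often the only evidence is the log of the current model.

Mendler-Dünner, Ding and Wang (2022), henceforth MDW, proposed to regress the logged outcome on the features together with the logged prediction, a strategy they call *predicting from predictions*. The obstacle is that the prediction is a function of the features, so overlap fails completely. Their most distinctive observation is that the complexity of the deployed model can help. If the expected outcome is $g_1(x)+\alpha\hat y$ and the predictor lies outside the linear space containing $g_1$, then the two terms can be told apart.

Both of their results for deterministic predictors assume separability. This rules out a credit score that matters more to poor applicants than to rich ones. MDW expected overparameterization to remain useful for nonlinear effects, but regarded separability as indispensable for global identification without randomness.

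### 1.1 Our work

We show that one deterministic model can identify mechanisms in which features and prediction are fully entangled.

**Counting parameters.** Suppose the mechanism lies in an analytic class with $p$ parameters. Almost every predictor whose parameter gradients span more than $p$ dimensions identifies it, and least squares attains uniform error $O_P(n^{-1/2})$ over all counterfactual predictions (Theorem 2). The threshold is exact for every analytic predictor architecture. The result applies to analytic networks trained by gradient descent, and a local version covers non-smooth mechanisms such as ReLU networks and trees.

**Counting units.** A statement about almost all weights does not certify the model that is actually deployed. Theorem 3 gives a condition with no exceptional set, and Proposition 4 reads it off the weights. If a tanh network has no redundant units and the ranks of its hidden weight matrices sum to more than $2k$, then it identifies every architecture with $k$ exponentials, of any depth and with any number of parameters. The proof shows that a network defined implicitly by a small network is itself small.

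**Learning with finite data.** The constants in these two theorems are not explicit. We therefore show that the output of any training procedure is interchangeable, for classes of bounded complexity, with a certain randomized predictor (Proposition 5). This gives explicit error bounds (Theorem 6), which for least-squares predictors match a lower bound that holds for all randomized designs.

### 1.2 Broader context and related work

The setting of MDW is now called outcome performativity; see Hardt and Mendler-Dünner (2023). Kim and Perdomo (2023) allow arbitrary mechanisms but learn from randomized predictions. Gower-Winter and Krempl (2026) test for performativity by intervening.

Other work on failures of overlap gives local or partial conclusions, or restricts the form of the effect. Narita and Yata (2021) identify effects at the decision boundary of a deterministic algorithm. Puli et al. (2020) impose conditions tying the outcome to a functional confounder. Zhang et al. (2024) need residual variation in the treatment for point identification, and Verdinelli and Wasserman (2026) derive bounds. Datta and Stein (2025) identify a constant slope from differences in smoothness. In our results the predictor may be analytic and the effect may vary across individuals.

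Several of our ideas have precedents. The dimension count in Theorem 2 is modeled on Sontag (2002), who shows that $2p+1$ freely chosen experiments identify an analytic system with $p$ parameters. Here all observations lie on one graph, and we also control limits of normalized differences, as in singular learning theory (Watanabe, 2009). Theorem 3 rests on the theorem of Ax (1971) and follows the tradition of Risch (1979) on elementary functions. Its key lemma is an analogue of the factor theorem of Kaltofen (1989). Fefferman (1994) and Vlačić and Bölcskei (2021) use poles to recover a tanh network from its values on the whole input space. The case $V=0$ of our Lemma 13 is essentially known from that work. Proposition 5 combines a VC inequality with posterior resampling, as used by Russo and Van Roy (2014). That a complex function looks randomized to simple tests is a familiar principle (Trevisan et al., 2009).

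## 2 Predicting from deterministic predictions

### 2.1 Problem setup

We use the structural causal model of MDW with a deterministic predictor $f:\mathcal X\to\mathcal Y$:
$$X\sim\mathcal D_X,\qquad \hat Y=f(X),\qquad Y=g(X,\hat Y)+\xi .$$
The noise $\xi$ is independent of $X$ and satisfies $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The target is the mechanism $g(x,\hat y)=\mathbb E[Y\mid X=x,\mathrm{do}(\hat Y=\hat y)]$. Until Section 4, $\mathcal X\subset\mathbb R^d$ is a compact box and $\mathcal Y$ is a compact interval, both with nonempty interior, and $\mathcal D_X$ has a density.

The analyst knows a class $\mathcal H$ containing $g$. From $n$ independent logged triples she computes
$$h_{\rm SL}\in\arg\min_{h\in\mathcal H}\sum_{i=1}^n\big(h(X_i,\hat Y_i)-Y_i\big)^2 .$$

**Definition 1 (mechanism classes).** A class with $p\ge1$ parameters is a family $\mathcal H=\{h_w:w\in\mathcal W\}$ with $\mathcal W\subseteq\mathbb R^p$. It is *analytic* if $\mathcal W$ is a finite union of compact boxes and $(w,x,\hat y)\mapsto h_w(x,\hat y)$ is real analytic near $\mathcal W\times\mathcal X\times\mathcal Y$. It is *definable* if this map is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$.

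Networks with bounded weights and tanh, sigmoid, GELU or softmax layers form analytic classes. Their parametrization may be redundant or singular. Analytic classes are definable, and so are ReLU networks and decision trees of a fixed size.

Write $\|u\|_f^2=\mathbb E\,u(X,f(X))^2$ and $\|u\|_\infty=\sup_{\mathcal X\times\mathcal Y}|u|$. A hypothesis $h$ is *consistent with the logs* if $\|h-g\|_f=0$.

**Definition 2 (stable identifiability).** The predictor $f$ *identifies* $g$ if no other function in $\mathcal H$ is consistent with the logs. It *stably identifies* $g$ if, for some $C<\infty$,
$$\|h-g\|_\infty\le C\,\|h-g\|_f\qquad\text{for all }h\in\mathcal H. \tag{1}$$

**Lemma 1 (Identification strategy).** *If $\mathcal H$ is analytic and $f$ stably identifies $g$, then $\|h_{\rm SL}-g\|_\infty=O_P(n^{-1/2})$.*

In that case the excess squared loss of $h_{\rm SL}$ is $O_P(1/n)$ under all future models simultaneously. Moreover, the rule $x\mapsto\arg\min_{\hat y}(h_{\rm SL}(x,\hat y)-\hat y)^2$ has performative squared risk within $O_P(n^{-1/2})$ of the optimum over all predictors.

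### 2.2 Challenges for identifiability

Two difficulties appear beyond the linear separable model.

**Example 1.** Let $\mathcal X=\mathcal Y=[0,1]$ and $f(x)=1/(1+x)$. The mechanisms $x\hat y$ and $1-\hat y$ agree on the logs. Both are affine in $x$ while $f$ is not, so $f$ is overparameterized in the sense of MDW. An entangled class can describe a predictor implicitly without containing it.

**Example 2.** Let $f$ be analytic, $h_w=w(\hat y-f(x))+w^m$ for $w\in[0,1]$, and $g=h_0$. Then $g$ is identified, but $\|h_w-g\|_f=w^m$. Under Gaussian noise, no estimator has worst-case counterfactual error of smaller order than $n^{-1/(2m)}$. Identification alone therefore does not give a useful rate.

## 3 Identifying entangled effects of prediction

### 3.1 Identifiability from counting parameters

An *architecture* is a family of predictors $f_\theta:\mathcal X\to\mathcal Y$, indexed by an open set $\Theta\subseteq\mathbb R^D$, that is jointly Borel and locally Lipschitz in $\theta$ for each $x$. ReLU networks are included. By the theorems of Rademacher and Fubini, for almost every $\theta$ the gradient $\nabla_\theta f_\theta(x)$ exists for almost every $x$.

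For a Borel set $S\subseteq\mathcal X$, let $\operatorname{rk}_\theta(S)$ be the least dimension of a subspace containing $\nabla_\theta f_\theta(x)$ for $\mathcal D_X$-almost all $x\in S$. This is the number of parameters that effectively act on the subpopulation $S$.

Call the architecture *analytic* if $\Theta$ is connected and $f_\theta(x)$ is jointly analytic near $\Theta\times\mathcal X$. A nonzero analytic function vanishes only on a null set. Hence, for almost every $\theta$, all sets $S$ of positive probability have the same rank $\rho=\max_\theta\operatorname{rk}_\theta(\mathcal X)$, called the *functional dimension*.

**Theorem 2 (Identifiability from counting parameters).** *Fix an architecture, a class $\mathcal H$ with $p$ parameters, and $g\in\mathcal H$. The following hold for Lebesgue-almost every $\theta$.*

*(a) If $\mathcal H$ is analytic and $\operatorname{rk}_\theta(\mathcal X)>p$, then $f_\theta$ stably identifies $g$.*

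*(b) If $\mathcal H$ is definable, then every $h\in\mathcal H$ consistent with the logs of $f_\theta$ satisfies $h(x,\cdot)=g(x,\cdot)$ on a neighborhood of $f_\theta(x)$, for all $x$ outside a set $S$ with $\operatorname{rk}_\theta(S)\le p$.*

*Conversely, for every analytic architecture with $\rho\le p$, there are an analytic class with $p$ parameters and a member $g$ for which identification fails on a nonempty open set of $\theta$.*

For an analytic architecture with $\rho>p$, the set $S$ in (b) has probability zero. The marginal effect $\partial_{\hat y}g(x,f_\theta(x))$ is then identified for almost every individual for whom it exists, even if $g$ is a ReLU network. A global statement is impossible for such classes, since a ReLU unit can be inactive on all logged data.

**Remark (trained networks).** The theorem applies with probability one whenever the weights have a density, and gradient descent preserves this property. Take $\Theta=\mathbb R^D$, an initialization with a density, and a fixed finite sequence of analytic mini-batch losses $L_t$. For all but finitely many step sizes $\eta$, each $\det(I-\eta\nabla^2L_t)$ is nonzero at the origin, and hence off a closed null set. Each update is a local diffeomorphism off that set, so preimages of null sets are null.

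### 3.2 Identifiability from counting units

Rounding the weights, or training to exact convergence, could place a model in the null set of Theorem 2. We now give a condition for an individual predictor.

A *circuit* computes a function from its inputs and real constants by finitely many additions, multiplications, divisions by nonvanishing quantities, square roots of positive quantities, and exponentials. Only the exponentials are counted, and we call them *gates*. A tanh, sigmoid or SiLU unit costs one gate, and a softmax costs one per logit. Linear layers, products and layer normalization are free. Transformers built from these components are circuits.

We measure the complexity of a function in a way that makes all algebraic operations free.

**Definition 3 (size).** Real analytic functions $\ell_1,\dots,\ell_k$ of $z$, on a connected open set, form a *chain* if each $\ell_j$ is algebraic over $\mathbb R(z,e^{\ell_1},\dots,e^{\ell_{j-1}})$. The chain *computes* an analytic function $v$ if $v$ is algebraic over $\mathbb R(z,e^{\ell_1},\dots,e^{\ell_k})$. The least length of a chain computing $v$ is $\operatorname{size}(v)$.

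The arguments of the gates of a circuit form a chain that computes it.

**Theorem 3 (Identifiability from counting units).** *Let $\mathcal H$ be an analytic class for which $(w,x,\hat y)\mapsto h_w(x,\hat y)$ is a circuit with $k$ gates. Let $f:\mathcal X\to\mathcal Y$ be any circuit with $\operatorname{size}(f)>2k$. Then, for some $C<\infty$,*
$$\|h-h'\|_\infty\le C\,\|h-h'\|_f\qquad\text{for all }h,h'\in\mathcal H .$$
*For every $k$, identification can fail when $\operatorname{size}(f)=2k$.*

The hypothesis is a circuit lower bound. For standard networks it can be checked by linear algebra.

**Proposition 4 (A certificate).** *Let $a^0=x$ and $a^l=\tanh(W_la^{l-1}+b_l)$ for $l=1,\dots,L$, and let $f$ be an affine function of $a^L$. Suppose that no row of any $W_l$ is zero, no two rows of any $(W_l,b_l)$ agree up to sign, and every hidden unit has a nonzero outgoing weight. Then*
$$\operatorname{size}(f)\ \ge\ \sum_{l=1}^L\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}(\text{rows of }W_l)\ \ge\ \sum_{l=1}^L\operatorname{rank}(W_l).$$

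## 4 Learning with finite data

The constant in (1) cannot be universal. Let $\mathcal E=\mathbb E(g(X,\hat Y)-\hat Y)^2$ be the excess risk of the deployed model over the noise level. If $\mathcal H$ contains the self-fulfilling mechanism $h=\hat y$, then $C\ge\|\hat y-g\|_\infty/\sqrt{\mathcal E}$. An accurate model thus reveals little. We now show that an overparameterized model can reveal nearly as much as its accuracy permits.

In this section $\mathcal D_X$ is arbitrary, $\mathcal Y=\mathbb R$, and no smoothness is assumed. The letter $C$ denotes universal constants. We assume that $h_{\rm SL}$ exists and make the usual measurability assumptions of empirical process theory.

### 4.1 The randomized trial behind a deterministic model

A training procedure outputs a random function $F$, whose randomness may come from the training labels alone. One realization is deployed, and it is deterministic. Let $\nu_F$ be the law of $(X,F(X))$ given $F$.

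Imagine an outsider who knows the procedure and sees the predictions for $r$ independent draws from $\mathcal D_X$. Call this transcript $T$. Let $\pi_T$ be the law of $(X,F(X))$ given $T$, for a fresh $X$. Then $\pi_T$ is the design of a randomized trial, in which each prediction is drawn from the outsider's posterior. The transcript is used only in the analysis.

**Proposition 5 (Equivalence with a randomized trial).** *Let $\mathcal A$ be a class of subsets of $\mathcal X\times\mathcal Y$ with VC dimension at most $p$, where $1\le p\le r$. For any training procedure, with probability at least $1-\delta$, all $A\in\mathcal A$ satisfy*
$$\pi_T(A)\le4\nu_F(A)+\varepsilon_r,\qquad \nu_F(A)\le4\pi_T(A)+\varepsilon_r,$$
*where $\varepsilon_r=C\,(p\log(er/p)+\log(1/\delta))/r$.*

The two measures may be mutually singular. The trial is informative to the extent that $r$ examples fail to determine the model. To quantify this, let $s_T(x)$ be the length of the shortest interval with probability at least $1/2$ under $\pi_T(\cdot\mid x)$.

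**Theorem 6 (Finite-sample guarantee).** *Let $\mathcal H\ni g$ have pseudo-dimension at most $p$, where $p\ge1$. Let $\beta,\delta\in(0,1/2)$ and*
$$n\ge r\ge C\,\frac{p\log(1/\beta)+\log(1/\delta)}{\beta},\qquad t^2=C\sigma^2\,\frac{p\log n+\log(1/\delta)}{\beta n}.$$
*For any training procedure, with probability at least $1-\delta$,*
$$\pi_T\big(|h_{\rm SL}-g|>t\big)\le\beta .$$
*If every $h\in\mathcal H$ has the form $a_h(x)+b_h(x)\hat y$, then on the same event*
$$s_T(x)\,|b_{h_{\rm SL}}(x)-b_g(x)|\le2t$$
*for all $x$ outside a set of probability at most $2\beta$.*

Here $b_g(x)$ is the strength of performativity for individual $x$. The functions $a_h$ and $b_h$ may be, for example, networks or trees.

### 4.2 Strength of identification

Let $F(x)=\langle\theta,\phi(x)\rangle$ with $\theta\sim\mathcal N(\bar\theta,\Sigma)$ in $\mathbb R^D$. Conditionally on the training inputs, this covers least squares, ridge regression and minimum-norm interpolation on fixed features with Gaussian label noise. Assume that
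$$\mathbb P\big(|\langle v,\phi(X)\rangle|<\kappa\big)\le\beta\qquad\text{for all unit vectors }v. \tag{2}$$
For orthonormal polynomial features and log-concave $\mathcal D_X$, this holds with $\kappa>0$ depending only on $\beta$ and the degree (Carbery and Wright, 2001).

**Corollary 7.** *Let $\tau_r^2>0$ be the sum of all but the $r$ largest eigenvalues of $\Sigma$. Under (2) and the assumptions of the second part of Theorem 6, with probability at least $1-\delta$,*
$$|b_{h_{\rm SL}}(x)-b_g(x)|^2\le\frac{8t^2}{\kappa^2\tau_r^2}$$
*for all $x$ outside a set of probability at most $4\beta$.*

Consider ordinary least squares with $D\ge2r$ orthonormal features and $m$ past examples with $\mathcal N(0,\sigma^2)$ noise. Suppose the design matrix satisfies $\frac m2I\preceq\Phi^\top\Phi\preceq2mI$. Then $\Sigma=\sigma^2(\Phi^\top\Phi)^{-1}$ and $\tau_r^2\ge\sigma^2D/(4m)$. For fixed $\beta,\kappa,\delta$, the squared error is
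$$O\Big(\frac mn\cdot\frac{p\log n}{D}\Big). \tag{3}$$
Neither training nor deployment uses any randomization. The next result shows that deliberate randomization cannot do much better. It is a version of the tradeoff between loss and information known from dynamic pricing (Keskin and Zeevi, 2014).

**Proposition 8 (Lower bound for all designs).** *Split the population into $q$ groups of equal probability. Let $\mathcal H$ consist of all $a(x)+b(x)\hat y$ with $a,b$ constant on groups, so that $p=2q$, and let $\xi\sim\mathcal N(0,\sigma^2)$. Take any predictor, deterministic or randomized, with excess risk $\mathcal E\in(0,\infty)$ under $g_0=\hat y/2$. For every estimator $\hat b$ there is $g\in\mathcal H$ such that*
$$|\hat b(x)-b_g(x)|^2\ge\frac{\sigma^2p}{64\,n\,\mathcal E}$$
*on an expected fraction at least $1/8$ of the population.*

In this example, suppose the past labels were collected under the prediction $0$. The least-squares predictor then has $\bar\theta=0$ and expected excess risk $\operatorname{tr}(\Sigma)/4\le\sigma^2D/(2m)$. Every design with excess risk of this order suffers squared error at least of order $pm/(nD)$. This matches (3) up to the logarithm.

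## 5 Discussion

### 5.1 The message for data collection practices

MDW argued that predictions should be logged. Our results show that such logs can determine nonlinear, individual-specific responses even when no one is ever randomized. They also suggest keeping the weights of the deployed model, since the ranks in Theorem 2 and Proposition 4 bound how rich a mechanism class the logs are guaranteed to support. The meta model should be smaller than the deployed model.

### 5.2 Limitations and extensions

**Model specification.** The identification results assume $g\in\mathcal H$. Some restriction is unavoidable, because $g$ and $g+\hat y-f(x)$ always produce the same logs. Conclusions far from the deployed predictions rely on analyticity.

**Size of the constants.** Theorems 2 and 3 give no bound on $C$, which may be very large. Theorem 6 holds for every training procedure, but we have bounded $s_T$ from below only for Gaussian weights on fixed features. A comparable bound for networks that learn their features remains open.

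**Scope of the causal model.** We have not treated interference between individuals or performative shifts in the features.

## A Proofs

We write $y$ for $\hat y$, $u_w=h_w-g$, and $P_n$ for the empirical average over the logs. We use the following facts about $\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1994; van den Dries, 1998).

- The restriction to a compact box of a function analytic near that box is definable. Definability is preserved by first-order constructions, including closures and boundaries of fibers.
- Definable sets are Borel. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable set that projects to $\mathbb R^p$ with finite fibers has dimension at most $p$. Projection and closure do not increase dimension. A definable subset of $\mathbb R^{p+1}$ of dimension at most $p$ is Lebesgue null.
- Definable families of sets have finite VC dimension.

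### A.1 Proof of Lemma 1

Let $\mathcal V=\{u_w/\|u_w\|_f:u_w\ne0\}$. By (1), this is a class of continuous functions bounded by $C$, and it is separable in the uniform norm. It lies in the definable family $\{c\,u_w:c\in\mathbb R,\ w\in\mathcal W\}$. Hence $\{v^2:v\in\mathcal V\}$ and $\{\xi v:v\in\mathcal V\}$ are VC-subgraph classes with square-integrable envelopes. Such classes are Donsker (van der Vaart and Wellner, 1996, §2.6), so
$$\sup_{v}|P_nv^2-1|=O_P(n^{-1/2}),\qquad\sup_v|P_n\xi v|=O_P(n^{-1/2}).$$
If $h_{\rm SL}\ne g$, write $h_{\rm SL}-g=\lambda v$ with $\lambda>0$ and $v\in\mathcal V$. Optimality gives $\lambda^2P_nv^2\le2\lambda P_n\xi v$. Thus $\lambda=O_P(n^{-1/2})$, and $\|h_{\rm SL}-g\|_\infty\le C\lambda$. ∎

### A.2 Proof of Theorem 2

The first lemma reduces stability to an exact statement about limiting directions. For an analytic class, fix a compact interval $\mathcal Y^+$, containing $\mathcal Y$ in its interior, on which the class is still analytic.

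**Lemma 9.** *Suppose $\mathcal H$ is analytic and a Borel predictor $f$ does not stably identify $g$. Then there are an analytic arc $w(s)$, lying in $\mathcal W$ for small $s\ge0$, an integer $m\ge0$, and an analytic function $u^*\not\equiv0$ such that*
$$u_{w(s)}=s^mu^*+O(s^{m+1}),\qquad\|u^*\|_f=0 .$$
*The expansion holds uniformly on $\mathcal X\times\mathcal Y^+$ and may be differentiated in $y$.*

*Proof.* By compactness, $u_w(z)$ extends holomorphically and boundedly in $w$ to a complex neighborhood of $\mathcal W$ that does not depend on $z\in\mathcal X\times\mathcal Y$. Hence $N(w)=\|u_w\|_f^2$ is analytic, and
$$B=\{(w,z,t)\in\mathcal W\times(\mathcal X\times\mathcal Y)\times(0,1]:\ N(w)<t\,u_w(z)^2\}$$
is semianalytic. Since (1) fails for every $C$, the closure of $B$ contains a point with $t=0$.

The curve selection lemma (Łojasiewicz, 1965) gives an analytic arc $(w(s),z(s),t(s))$ that starts at this point and lies in $B$ for small $s>0$. Along it $u_{w(s)}\not\equiv0$. Let $u^*$ be the first Taylor coefficient of $u_{w(s)}$ in $s$ that is not identically zero, and let $m$ be its order. Then $s^{-m}u_{w(s)}$ is jointly analytic, which gives the expansion. Finally,
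$$s^{2m}\|u^*\|_f^2+O(s^{2m+1})=N(w(s))\le t(s)\,O(s^{2m}),$$
and $t(s)\to0$. ∎

**Lemma 10.** *Let $R(w,x)\subset\mathbb R$ be a definable family of finite sets, with $w\in\mathcal W\subseteq\mathbb R^p$. For $\mathbf x=(x_0,\dots,x_p)$, let $Z(\mathbf x)$ be the closure of $\bigcup_w\prod_{i=0}^pR(w,x_i)$. For almost every $\theta$, every Borel set $S$ with*
$$(f_\theta(x_0),\dots,f_\theta(x_p))\in Z(\mathbf x)\quad\text{for all }\mathbf x\in S^{p+1}$$
*has $\operatorname{rk}_\theta(S)\le p$.*

*Proof.* We may assume $D>p$. Fix $\mathbf x$. The set $\{(w,z):z_i\in R(w,x_i)\text{ for all }i\}$ has finite fibers over $\mathcal W$. So $Z(\mathbf x)$ has dimension at most $p$ and is null in $\mathbb R^{p+1}$.

The map $G(\theta)=(f_\theta(x_i))_{i=0}^p$ is locally Lipschitz. By the coarea formula,
$$\int_{G^{-1}(Z(\mathbf x))}\sqrt{\det(DG\,DG^\top)}\;d\theta=0 .$$
Consider the Borel set of pairs $(\theta,\mathbf x)$ for which $G(\theta)\in Z(\mathbf x)$ and the gradients $\nabla_\theta f_\theta(x_i)$ exist and are linearly independent. We have shown that its section at each $\mathbf x$ is null. By Fubini, its section at almost every $\theta$ is $\mathcal D_X^{\otimes(p+1)}$-null.

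Fix such a $\theta$, and suppose $S$ is as in the statement but has rank above $p$. For every subspace of dimension at most $p$, the points of $S$ whose gradient lies outside it have positive probability. Drawing $x_0,\dots,x_p$ in turn, there is therefore positive probability that all lie in $S$ and have independent gradients. This is a contradiction. ∎

**Part (a).** Let $R_J(w,x)$ consist of the isolated zeros in $\mathcal Y^+$ of the functions $\partial_y^ju_w(x,\cdot)$, $0\le j\le J$. Take $\theta$ for which Lemma 10 holds for every $J$, and suppose $f_\theta$ does not stably identify $g$. Let $u^*$ be given by Lemma 9.

Let $S_J$ be the set of $x$ for which $u^*(x,\cdot)$ has a zero of order between $1$ and $J+1$ at $f_\theta(x)$. We have $u^*(x,f_\theta(x))=0$ almost surely, and the set of $x$ with $u^*(x,\cdot)\equiv0$ is Lebesgue null. So the sets $S_J$ increase to a set of probability one.

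Take $x_0,\dots,x_p\in S_J$. For each $i$ there is $j_i\le J$ such that $\partial_y^{j_i}u^*(x_i,\cdot)$ has a simple zero at $f_\theta(x_i)$. Fix a small $\epsilon>0$. For all sufficiently small $s>0$, each function $\partial_y^{j_i}u_{w(s)}(x_i,\cdot)$ changes sign within distance $\epsilon$ of $f_\theta(x_i)$. Being analytic and nonzero, it has an isolated zero there.

The same $w(s)$ serves for all $i$, so $(f_\theta(x_i))_i$ lies in the closed set $Z(\mathbf x)$ built from $R_J$. Lemma 10 gives $\operatorname{rk}_\theta(S_J)\le p$. The minimal subspaces for the sets $S_J$ increase and stabilize, so $\operatorname{rk}_\theta(\mathcal X)\le p$. This proves (a).

**Part (b).** Apply Lemma 10 with $R(w,x)$ the boundary, relative to $\mathcal Y$, of $\{y:u_w(x,y)=0\}$. Let $h_w$ be consistent with the logs, and let $S$ be the set of $x$ for which $u_w(x,\cdot)$ vanishes on no neighborhood of $f_\theta(x)$. After removing a null set from $S$, we have $f_\theta(x)\in R(w,x)$ for all $x\in S$. Hence $\operatorname{rk}_\theta(S)\le p$.

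**The converse.** Choose $\theta_0$ and $x_1,\dots,x_\rho$ with independent gradients. Complete the functions $w_i=f_\theta(x_i)$ to analytic coordinates $(w,\zeta)$ near $\theta_0$. By maximality of $\rho$, every $\nabla_\theta f_\theta(x)$ lies in the span of the $\nabla_\theta w_i$. So locally $f_\theta=\tilde f_w$ does not depend on $\zeta$.

Add $p-\rho$ dummy coordinates to $w$. Put $h_w=y-\tilde f_w(x)$ on a small box, and $h_w=g=0$ on a disjoint box. For every $\theta$ near $\theta_0$, some nonzero $h_w$ is consistent with the logs. ∎

### A.3 Proof of Theorem 3

We use the following case of Ax (1971, Theorem 3). *If analytic functions $v_1,\dots,v_N$ on a connected open subset of $\mathbb R^d$ are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(v_1,\dots,v_N,e^{v_1},\dots,e^{v_N})\ge N+\operatorname{rank}(\partial v_i/\partial x_j).$$

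Let $\Omega$ be the interior of $\mathcal X$. The *span* of a chain on $\Omega$ is the $\mathbb Q$-vector space $E$ that its members generate modulo constants. For a subspace $V\subseteq E$, let $K(V)$ be the ring of analytic functions that are algebraic over $\mathbb R(x,\,e^b:b\in V)$. By the definition of a chain, $E\subseteq K(E)$. The concatenation of two chains is a chain.

**Lemma 11.** *If $b_1,\dots,b_N$ is a basis of the span $E$ of a chain, then the coordinates of $x$ and $e^{b_1},\dots,e^{b_N}$ are algebraically independent over $\mathbb R$. Moreover, $K(V)\cap K(V')=K(V\cap V')$ for all subspaces $V,V'\subseteq E$.*

*Proof.* Choose reals $\gamma_1,\dots,\gamma_d$ such that $b_1,\dots,b_N,\gamma_1x_1,\dots,\gamma_dx_d$ remain independent modulo constants. Each choice excludes only countably many values. By Ax's theorem, these functions and their exponentials generate a field of transcendence degree at least $N+2d$. Since $E\subseteq K(E)$, this field is algebraic over the one generated by the $N+2d$ functions $x_j$, $e^{b_i}$, $e^{\gamma_jx_j}$. These functions are therefore algebraically independent.

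For the second claim, choose a basis of $E$ that contains bases of $V$, $V'$ and $V\cap V'$. An element of $K(E)$ satisfies an irreducible polynomial relation with the $e^{b_i}$ over $\mathbb R(x)$, which is unique up to scaling by the first claim. The element lies in $K(V)$ exactly when this relation involves only those $e^{b_i}$ with $b_i\in V$. The same holds for $V'$ and $V\cap V'$. ∎

The next lemma shows that an implicit description saves no gates.

**Lemma 12.** *Let $I$ be an open interval and let $f:\Omega\to I$ have finite size. If $u\not\equiv0$ is analytic on $\Omega\times I$ and $u(x,f(x))\equiv0$, then $\operatorname{size}(f)\le\operatorname{size}(u)$.*

*Proof.* We may assume that $u$ has finite size. Let $\ell_1,\dots,\ell_k$ be a shortest chain computing $u$. Its members are independent over $\mathbb Q$ modulo constants, since a member depending on earlier ones could be dropped. Write $\bar v(x)=v(x,f(x))$. Call $i\in\{0,\dots,k\}$ *free* if $x,f,e^{\bar\ell_1},\dots,e^{\bar\ell_i}$ are algebraically independent.

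*Step 1: restriction to the graph.* Let $i$ be free, and let an analytic $v\not\equiv0$ be algebraic over $\mathbb R(x,y,e^{\ell_1},\dots,e^{\ell_i})$. Then
$$\sum_aP_a(x,y,e^{\ell_1},\dots,e^{\ell_i})\,v^a=0$$
for polynomials $P_a$, and after dividing by a power of $v$ we have $P_0\ne0$. Since $i$ is free, the restriction of $P_0$ to the graph is nonzero. Hence $\bar v\not\equiv0$, and $\bar v$ is algebraic over $\mathbb R(x,f,e^{\bar\ell_1},\dots,e^{\bar\ell_i})$.

*Step 2: the first dependence.* Since $\bar u\equiv0$, Step 1 shows that $k$ is not free. Let $j$ be the least index that is not free. If $j=0$, then $f$ is algebraic over $\mathbb R(x)$ and has size $0$. Assume $j\ge1$.

By Step 1, each $\bar\ell_i$ with $i\le j$ is algebraic over $\mathbb R(x,f,e^{\bar\ell_1},\dots,e^{\bar\ell_{i-1}})$. Step 1 also applies to each nontrivial rational combination of $\ell_1,\dots,\ell_j$ minus a constant. So $\bar\ell_1,\dots,\bar\ell_j$ are independent modulo constants. Let $V$ be the $j$-dimensional space they generate.

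Take a chain of length $M$ computing $f$, and append $\bar\ell_1,\dots,\bar\ell_j$. The result is a chain. By Lemma 11, $x,e^{\bar\ell_1},\dots,e^{\bar\ell_j}$ are algebraically independent. Since $j$ is not free, it follows that $f\in K(V)$. Consequently $V\subseteq K(V)$.

*Step 3: ordering the gates.* Let $V_i$ be the span of the first $i$ members of the chain for $f$. Then $V_i\subseteq K(V_{i-1})$ and $f\in K(V_M)$. By Step 2 and Lemma 11,
$$V\cap V_i\subseteq K(V\cap V_{i-1}),\qquad f\in K(V\cap V_M).$$
The dimension of $V\cap V_i$ grows by at most one at each step. Pick a new element whenever it grows. These elements form a chain of length at most $j\le k$ that computes $f$. ∎

To prove the theorem, consider the analytic class $\{h_w-h_{w'}\}$. It is a circuit with $2k$ gates and contains the zero function. If the claimed inequality fails, Lemma 9 applied to this class gives $u^*\not\equiv0$ with $\|u^*\|_f=0$.

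The function $u^*$ is a linear combination of partial derivatives of the circuit in its parameters, of order zero or more, all evaluated at the starting point of the arc. By the chain rule, each derivative is a polynomial in the intermediate values of the circuit at that point and in the reciprocals of its divisors and square roots. Differentiation therefore creates no new gates, and $\operatorname{size}(u^*)\le2k$.

The analytic function $u^*(x,f(x))$ vanishes on a set of positive Lebesgue measure, so it vanishes on $\Omega$. Lemma 12, with $I$ the interior of $\mathcal Y^+$, gives $\operatorname{size}(f)\le2k$. This contradicts the hypothesis.

For sharpness, take $f=\sum_{i=1}^{2k}\tanh(\gamma_ix_1)$ with rationally independent $\gamma_i$, and let $\mathcal Y$ contain its range. By Proposition 4, $\operatorname{size}(f)=2k$. The distinct mechanisms
$$y-\sum_{i\le k}\tanh(\gamma_ix_1)\qquad\text{and}\qquad\sum_{i>k}\tanh(\gamma_ix_1)$$
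agree on the logs. Both lie in the $k$-gate class $\alpha y+\sum_{i\le k}c_i\tanh(\omega_ix_1)$, with parameters in a large box. ∎

### A.4 Proof of Proposition 4

**Lemma 13.** *Let $E$ be the span of a chain and $V\subseteq E$ a subspace. Let $\ell_1,\dots,\ell_m$ be nonconstant functions with classes in $E$, such that $\ell_i\ne\pm\ell_j$ for $i\ne j$. If $\sum_ic_i\tanh\ell_i\in K(V)$ with all $c_i\neq0$, then every $\ell_i$ lies in $V$.*

*Proof.* Terms with $\ell_i\in V$ belong to $K(V)$ and can be dropped. Suppose some terms remain. Choose a basis $b_1,\dots,b_N$ of $E$ whose first $q$ members span $V$. After rescaling the basis, $2\ell_i=\langle v_i,b\rangle+\log\gamma_i$ with $v_i\in\mathbb Z^N\setminus\{0\}$ and $\gamma_i>0$. In the variables $t_a=e^{b_a}$, the sum is
$$R(t)=\sum_ic_i\Big(1-\frac2{1+\gamma_it^{v_i}}\Big).$$
By Lemma 11 and the hypothesis, this rational function does not depend on $t_{q+1},\dots,t_N$.

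Let $v$ be a primitive integer vector parallel to one of the $v_i$. Since tanh is odd, we may assume that all $v_j$ parallel to $v$ equal $k_jv$ with $k_j\ge1$. Among them choose $i$ with $k_i$ largest. The $i$-th denominator vanishes on the irreducible hypersurface
$$H=\{t\in(\mathbb C^*)^N:\ t^v=\gamma_i^{-1/k_i}e^{\pi\sqrt{-1}/k_i}\}.$$

No other denominator vanishes identically on $H$. If $v_j$ is not parallel to $v$, then $t^{v_j}$ is nonconstant on $H$. If it is parallel, vanishing requires $\gamma_j\gamma_i^{-k_j/k_i}e^{\pi\sqrt{-1}\,k_j/k_i}=-1$. As $0<k_j\le k_i$, this forces $k_j=k_i$ and $\gamma_j=\gamma_i$, so $\ell_j=\ell_i$.

Thus exactly one term has a pole at a generic point of $H$. Since $\ell_i\notin V$, the vector $v$ has a nonzero coordinate $a>q$. Varying $t_a$ alone through such a point shows that $R$ depends on $t_a$, a contradiction. ∎

The pre-activations of the network, listed layer by layer, form a chain. We claim that they are nonconstant and distinct up to sign, and that $1$, the coordinates of $x$, and the hidden units are linearly independent.

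Suppose this holds through layer $l-1$. The assumptions on $(W_l,b_l)$ make the pre-activations of layer $l$ nonconstant and distinct up to sign. They also differ, up to sign, from earlier pre-activations, which involve other members of the independent family. Lemma 13 with $V=0$ now gives linear independence through layer $l$, proving the claim. In particular, the pre-activations span a space of dimension $\sum_l\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}(\text{rows of }W_l)$ modulo constants.

Let $V$ be the span of any chain computing $f$, and work in the concatenation of the two chains. Since $f\in K(V)$, Lemma 13 places all pre-activations of layer $L$ in $V$, and hence in $K(V)$. Each unit of layer $L-1$ appears in one of them with a nonzero coefficient, so its pre-activation lies in $V$ too. Continuing downward, $V$ contains all pre-activations. The length of the chain is at least $\dim V$, which proves the bound. ∎

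### A.5 Proof of Proposition 5

Given $F$, the transcript is an i.i.d. sample from $\nu_F$. Let $Q$ be its empirical measure, and put $\Gamma=(2er/p)^p$. The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) state that each of
$$\sup_{A}\frac{\nu_F(A)-Q(A)}{\sqrt{\nu_F(A)}},\qquad\sup_A\frac{Q(A)-\nu_F(A)}{\sqrt{Q(A)}}$$
exceeds $\eta$ with probability at most $4\Gamma e^{-r\eta^2/4}$. Define
$$Z=\sup_{A\in\mathcal A}\max\{\nu_F(A)-2Q(A),\ Q(A)-2\nu_F(A),\ 0\}.$$
Since $\eta\sqrt a\le(a+\eta^2)/2$, we obtain
$$\mathbb P(Z>z)\le8\Gamma e^{-rz/4}. \tag{4}$$

Hence $\mathbb Ee^{rZ/8}\le9\Gamma$. By Jensen's inequality the same bound holds for $\bar Z=\mathbb E[Z\mid T]$. So, with probability at least $1-\delta$, both $Z$ and $\bar Z$ are at most $(8/r)\log(18\Gamma/\delta)$.

The measure $Q$ is a function of $T$, and $\pi_T$ is the average of $\nu_F$ under the conditional law of $F$ given $T$. Averaging the inequalities that define $Z$ gives, for all $A\in\mathcal A$,
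$$\pi_T(A)\le2Q(A)+\bar Z\le4\nu_F(A)+2Z+\bar Z,$$
$$\nu_F(A)\le2Q(A)+Z\le4\pi_T(A)+2\bar Z+Z.\qquad∎$$

### A.6 Proof of Theorem 6

Write $\|u\|_n^2=P_nu^2$. The following bound is standard. We include a proof because our classes may be unbounded.

**Lemma 14.** *For a universal $C_0$, with probability at least $1-\delta$,*
$$\|h_{\rm SL}-g\|_n^2\le\lambda_0^2:=C_0\sigma^2\,\frac{p\log(en)+\log(1/\delta)}{n}.$$

*Proof.* Condition on the logged inputs. Let $\lambda=2^j\lambda_0$ with $j\ge1$. Any $u=h-g$ with $\|u\|_n\le\lambda$ is bounded by $\lambda\sqrt n$ on the sample. Compare its values with the multiples of $\lambda/n$ in this range. By Sauer's lemma, at most $(4n^{5/2})^p$ patterns arise. Choosing one representative $u'$ per pattern approximates every such $u$ within $\lambda/n$ on the sample.

The probability that some representative has $P_n\xi u'>\lambda^2/16$ is at most $(4n^{5/2})^p\exp(-n\lambda^2/(512\sigma^2))$. For large $C_0$, these probabilities sum over $j$ to at most $\delta/2$. Also $\max_i|\xi_i|\le n\lambda_0/16$ with probability at least $1-\delta/2$.

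On the resulting event, suppose $u=h_{\rm SL}-g$ has $\lambda/2<\|u\|_n\le\lambda$. By optimality,
$$\lambda^2/4<\|u\|_n^2\le2P_n\xi u\le\lambda^2/8+\lambda\lambda_0/8\le\lambda^2/4,$$
a contradiction. ∎

The sets $A_h=\{|h-g|>t\}$ are unions of members of two classes of VC dimension at most $p$, so they have VC dimension $O(p)$. Let $A=A_{h_{\rm SL}}$. If $C$ is large, each of the following holds with probability at least $1-\delta/3$.

1. By Lemma 14 and Markov's inequality, $P_n(A)\le\beta/16$.
2. By (4) applied to the $n$ logged points, $\nu_F(A)\le2P_n(A)+\beta/16$.
3. By Proposition 5, $\pi_T(A)\le4\nu_F(A)+\beta/4$.

Together they give $\pi_T(A)\le\beta$.

For the second statement, Markov's inequality gives $\pi_T(A\mid x)\le1/2$ outside a set of probability at most $2\beta$. Take such an $x$ with $b_{h_{\rm SL}}(x)\ne b_g(x)$. The set $\{y:(x,y)\notin A\}$ is an interval of length $2t/|b_{h_{\rm SL}}(x)-b_g(x)|$. It has conditional probability at least $1/2$, so its length is at least $s_T(x)$. ∎

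### A.7 Proof of Corollary 7

Given $T$, the vector $\theta$ is Gaussian with a covariance $\Sigma_T$ such that $\Sigma-\Sigma_T$ has rank at most $r$. Weyl's inequalities give $\operatorname{tr}\Sigma_T\ge\tau_r^2$. The shortest interval carrying half of a Gaussian is at least one standard deviation long, so $s_T(x)^2\ge\phi(x)^\top\Sigma_T\phi(x)$.

Let $(\mu_i,v_i)$ be the eigenpairs of $\Sigma_T$. By (2),
$$\mathbb E_X\sum_i\mu_i\mathbf 1\{|\langle v_i,\phi(X)\rangle|<\kappa\}\le\beta\operatorname{tr}\Sigma_T .$$
So the sum is at most $\frac12\operatorname{tr}\Sigma_T$ outside a set of probability at most $2\beta$. Outside that set, $s_T(x)^2\ge\kappa^2\tau_r^2/2$. The claim follows from Theorem 6. ∎

### A.8 Proof of Proposition 8

We have $\mathbb E\hat Y^2=4\mathcal E$. Hence at least half of the groups $G$ satisfy $\mathbb E[\hat Y^2\mathbf 1\{X\in G\}]\le8\mathcal E/q$. Let $\Delta^2=q\sigma^2/(32n\mathcal E)$. Take $a=0$, and let $b=\frac12\pm\Delta$ on these groups, with independent uniform signs, and $b=\frac12$ elsewhere.

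Flipping one sign changes the law of the logs by a Kullback–Leibler divergence of at most
$$\frac{n(2\Delta)^2}{2\sigma^2}\cdot\frac{8\mathcal E}q=\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Thus, for each $x$ in these groups, $|\hat b(x)-b(x)|\ge\Delta$ with probability at least $1/4$ on average over the signs. Integrating over $x$ gives an expected fraction of at least $1/8$, and some choice of signs attains this average. Since $p=2q$, we have $\Delta^2=\sigma^2p/(64n\mathcal E)$. ∎
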